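# The number of reloads in the single-vehicle preemptive pickup and delivery problem

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how many reloads are needed to reach the optimal cost in the single-vehicle preemptive pickup and delivery problem with $k$ demands. We show that this number is bounded independently of the network, the costs and the capacity. If all demands have the same volume, then $O(k^8\log k)$ reloads suffice, and $\Omega(k^2)$ may be necessary. For arbitrary volumes, $2^{O(k^3)}$ reloads suffice, and $2^{\Omega(k)}$ may be necessary even when the total volume is less than two vehicle loads. All four bounds hold whether or not the vehicle may repeat arcs. The two lower bounds use asymmetric costs.

**Keywords** pickup and delivery · reloads · dial-a-ride · routing with congestion · permutations · crossing sequences

## 1 Introduction

In the *Single-vehicle Preemptive Pickup and Delivery Problem (SPPDP)* of Kerivin, Lacroix and Mahjoub (2012), a vehicle may leave a demand at any node and collect it later. An instance consists of a simple strongly connected digraph $D=(V,A)$, costs $c\in\mathbb R_+^A$, a depot $v_0$, a capacity $Q$ and a set $P$ of $k$ demands. Demand $p$ has an origin $o^p$, a destination $d^p\ne o^p$ and a volume $0<q^p\le Q$.

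A *schedule* is a closed walk $(a_1,\dots,a_L)$ starting at $v_0$, together with *loads* $P_1,\dots,P_L\subseteq P$, each of total volume at most $Q$. For every demand $p$, the arcs $a_i$ with $p\in P_i$ must form, in order, a walk from $o^p$ to $d^p$. A *reload* is an unloading of a demand together with its next loading. The schedule is *elementary* if every demand walk is a path. The SPPDP asks for a cheapest elementary schedule that repeats no arc. We also consider the *unrestricted version*, in which all schedules are allowed. This is the preemptive dial-a-ride problem, with possibly asymmetric distances.

Kerivin et al. (2012) determine what kind of information a representation of a solution must contain, and they find a sharp difference between the general case and the *unitary* case, where no two demands fit together in the vehicle. We ask how intricate an optimal solution has to be:

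*How many reloads does it take to reach the optimal cost? Is this number bounded in terms of $k$ alone?*

Demand paths give the bound $k(|V|-2)$. One might expect the dependence on $|V|$ to be real, since a few demands could gain by changing companions again and again along a long journey. We show that it is not, and that the volumes decide between polynomial and exponential growth.

| Case | Always enough, if the instance is feasible | Sometimes needed (asymmetric costs) |
|---|---|---|
| Equal volumes | $O(k^8\log k)$ (Theorem 2) | $\Omega(k^2)$, with capacity two (Theorem 3) |
| Arbitrary volumes | $2^{O(k^3)}$ (Theorem 4) | $\Omega(2^{k/5})$ (Theorem 5) |

Section 2 reviews related work. Section 3 treats loads that never share the vehicle. Sections 4 and 5 deal with equal and arbitrary volumes, and Section 6 contains some concluding remarks.

We end this section with some terminology. A schedule lies *within* another one if it uses no arc more often. It then costs no more, and it repeats no arc if the other repeats none. Our upper bounds are stated in these terms, so they apply to both versions and to all cost vectors. A *leg* is a maximal sequence of consecutive arcs with the same load. A schedule with $r$ reloads has at most $2(r+k)+1$ legs. Permutations are composed from right to left.

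## 2 Literature overview

Several models limit reloads in advance. The heuristic of Mitrović-Minić and Laporte (2006) allows one per demand, and the formulation of Cortés et al. (2005) relies on a limit chosen by the user. For symmetric distances and equal volumes, Charikar and Raghavachari (1998) show that forbidding reloads can cost a polynomial factor. In the same setting, Gupta et al. (2010) show that one reload per demand loses only a polylogarithmic factor. These results do not bound the number of reloads needed for the exact optimum.

The closest work is that of Kerivin, Lacroix, Quilliot and Toussaint (2011), who turn the preemptive asymmetric stacker crane problem into a tree design problem. This is essentially the unitary case; see also Atallah and Kosaraju (1988). Proposition 2 is a form of their tree structure, and we claim no novelty for the unitary bound. We know of no earlier bound independent of the network for a vehicle that can carry two demands.

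Bounds of this kind exist in network design, for Steiner points in directed networks (Swanepoel 2000), encoding nodes (Langberg et al. 2006) and mergings of Menger paths (Han 2008). The alternating paths in Proposition 4 are in the spirit of Han's argument. In those problems, different commodities do not compete for capacity, so they can be rerouted separately. Ours do compete, and Section 4.2 is mainly concerned with this difficulty.

Three standard tools enter that section: the routing theorem of Alon, Chung and Graham (1994), an expansion argument as in Babai and Szegedy (1992), and the uncrossing of wiring diagrams. Section 5.1 combines crossing sequences (Hennie 1965) with linked orderings (Thomas 1990; Giannopoulou et al. 2019). The puzzle used in Section 5.2 is an instance of subset sum reconfiguration (Ito and Demaine 2014; see also Cardinal et al. 2018), and its recursion imitates the Chinese rings.

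## 3 Legs and the unitary case

We first show that it is enough to count legs, without requiring the demand walks to be paths.

**Proposition 1** *Within every schedule with $\lambda$ legs, there is an elementary schedule with at most $k\lambda$ reloads.*

*Proof* Delete closed subwalks from each leg until it is a path, possibly empty. Fix a demand $p$. Consider the $o^pd^p$-walks formed by taking, in order, one possibly empty subpath from each shortened leg that carries $p$. Choose one with the fewest arcs.

A closed subwalk of this walk could not lie in a single subpath, so deleting it would give a shorter walk of the same form. The walk is therefore a path, and carrying $p$ along it takes fewer than $\lambda$ reloads. Doing this for every $p$ only decreases the loads. □

**Proposition 2** *Let $W$ be a walk from $s$ to $t$. Let $K_1,\dots,K_b$, $b\ge1$, be disjoint non-empty subsequences of $W$, each forming a walk. Then some walk from $s$ to $t$, using no arc more often than $W$, contains $K_1,\dots,K_b$ as disjoint subsequences cut into at most $2b-1$ blocks of consecutive arcs in total.*

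*Proof* Write $W=(a_1,a_2,\dots)$ and regard its arcs as distinct. Replacing each $K_j$ by one arc preserves the difference between outdegree and indegree at every node. Hence the arcs of $W$ can be partitioned into an $st$-walk $Z_0$, possibly empty, and closed walks, so that each $K_j$ is a block of one of them. Call such a walk *loaded* if it contains some $K_j$.

Let $Z\ne Z_0$ be one of these walks, and let $a_i$ be its earliest arc in $W$. If $a_i\in K_j$, then $a_i$ is the first arc of $K_j$. We may thus start $Z$ with $a_i$ without cutting any $K_j$. Define the parent of $Z$ as the walk containing $a_{i-1}$, or as $Z_0$ if $i=1$. A parent other than $Z_0$ has an earlier first arc, so this defines a tree rooted at $Z_0$.

Repeatedly delete unloaded leaves other than the root. Insert each remaining $Z\neq Z_0$ into its parent just after $a_{i-1}$, or at the beginning if $i=1$. Only an insertion into a loaded parent can cut some $K_j$. Charge it to a nearest loaded walk in the inserted subtree. No walk is charged twice, and a loaded walk without a loaded proper ancestor is not charged. There are thus at most $b-1$ cuts. □

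Taking the demand paths as $K_1,\dots,K_k$ shows that $k-1$ reloads suffice in the unitary case.

## 4 The SPPDP with equal volumes

In this section all volumes are equal. After scaling and rounding down the capacity, they are equal to one and $Q$ is an integer.

### 4.1 Transfer networks

We separate the regrouping of the demands from the motion of the vehicle. A *transfer network* is an acyclic digraph, with parallel arcs allowed, that has a source $s_p$ and a sink $t_p$ of degree one for each $p\in P$. Every other node is *inner*, and is one of the following:

- a *split*, with one entering and two leaving arcs;
- a *merge*, with two entering arcs and one leaving arc.

At an inner node, the single arc is the *stem* and the other two are the *branches*. A *routing* consists of an $s_pt_p$-path for each $p$, with at most $Q$ paths on each arc. The network is *irreducible* if it has a routing and every routing uses every arc.

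Given a topological order $u_1,\dots,u_n$ of the inner nodes, let $F_j$, $0\le j\le n$, be the set of arcs leaving $\{s_p:p\in P\}\cup\{u_1,\dots,u_j\}$. Every source-sink path contains exactly one arc of $F_j$. In an irreducible network we therefore have $|F_j|\le k$.

**Proposition 3** *Suppose that every irreducible network for $k$ demands and capacity $Q$ has at most $\nu$ inner nodes. Then within every schedule there is one with at most $4k(\nu+1)$ legs.*

*Proof* Let $(a_1,\dots,a_L)$ be the vehicle walk. Its time-expanded digraph has nodes $(v,i)$, for $v\in V$ and $0\le i\le L$. It has waiting arcs from $(v,i-1)$ to $(v,i)$, and a vehicle arc from $(u,i-1)$ to $(v,i)$ when $a_i=(u,v)$.

An *embedding* of a transfer network maps its nodes to nodes of this digraph, with $s_p\mapsto(o^p,0)$ and $t_p\mapsto(d^p,L)$. It maps each arc to a possibly empty path between the images of its ends, so that no vehicle arc lies on two of these paths.

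The schedule gives an embedded network with a routing. Indeed, merge the demands of $P_i$ one by one just before the $i$th vehicle arc, and split them again just after it.

Among the embedded networks having a routing, choose one with the fewest inner nodes. If a routing missed an arc, we could delete the unused arcs and nodes and suppress the nodes left with degree two. This would give a smaller embedded network. The chosen network is thus irreducible. Fix a routing in it.

Order its $n\le\nu$ inner nodes topologically so that their times $\theta_1,\dots,\theta_n$ are non-decreasing. Put $\theta_0=0$ and $\theta_{n+1}=L$. Let $W_j$ be the part of the vehicle walk between times $\theta_j$ and $\theta_{j+1}$.

The image of an arc $e\in F_j$ spans this time interval. Its vehicle arcs in the interval form a subsequence of $W_j$, which takes the demands routed on $e$ from their common position at time $\theta_j$ to their common position at time $\theta_{j+1}$. There are at most $k$ such subsequences, and they are disjoint. By Proposition 2, the same displacements can be made in at most $4k$ legs, by a walk with the same ends as $W_j$ that uses no arc more often. Concatenate these walks for $j=0,\dots,n$. □

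### 4.2 The size of an irreducible network

If the demands were interchangeable, a flow argument would free an arc in any large part of a network. Such a change, however, permutes the demands. We will undo the permutation by exchanging the roles of demands that share an arc.

Fix an irreducible network $N$, a topological order and a routing. Let $\ell(e)\ge1$ be the number of paths on arc $e$, and let $e_j(p)$ be the arc of $F_j$ used by $p$. Define
$$\Gamma_j=\{\gamma\in\mathrm{Sym}(P): e_j(\gamma(p))=e_j(p)\text{ for all }p\in P\}.$$
This group is generated by its transpositions.

A *window* is an interval $I=(i,j]$ with $0\le i<j\le n$, and its *length* is $j-i$. Let $N_I$ be the digraph with arcs $F_i\cup\dots\cup F_j$ and inner nodes $u_{i+1},\dots,u_j$. In it, each arc of $F_i$ receives a tail of its own, and each arc of $F_j$ a head of its own.

An *$I$-routing realizing* a permutation $\pi$ consists of paths in $N_I$, one from $e_i(p)$ to $e_j(\pi(p))$ for each $p$, with at most $Q$ paths on each arc. It is *deficient* if it misses an arc of $N_I$.

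Every $I$-routing has exactly $\ell(e)$ paths on each $e\in F_i\cup F_j$. Routings of consecutive windows can therefore be concatenated. If they realize $\pi$ and $\pi'$, the result realizes $\pi'\pi$, and it is deficient if either part is. Exchanging the continuations of paths that share an arc shows that every element of
$$\Sigma(I)=\Gamma_j\Gamma_{j-1}\cdots\Gamma_i$$
is realized by an $I$-routing. Irreducibility says that no deficient $(0,n]$-routing realizes the identity.

**Proposition 4** *Every window $I=(i,j]$ of length at least $47k^2$ has a deficient routing realizing some permutation.*

*Proof* By a *flow* we mean an integer flow in $N_I$ with values in $[0,Q]$ that equals $\ell$ on $F_i\cup F_j$. Every flow decomposes into $k$ paths, which form an $I$-routing for some permutation. Suppose that every flow is positive on every arc.

Choose a flow with as many saturated arcs, that is, arcs of value $Q$, as possible. The unsaturated arcs form an undirected forest. Otherwise, pushing flow around a cycle would empty an arc or saturate a new one.

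Both branches of an inner node are unsaturated, since they are positive and their sum is at most $Q$. The forest thus has at most $2k$ leaves, and so at most $2k$ nodes of degree three. Call the other inner nodes *ordinary*. They are exactly those whose stem is saturated.

The ordinary nodes induce at most $4k$ paths in the forest, which we call *zigzags*. An arc of a zigzag is a branch at both ends, so it goes from a split to a merge. Hence splits and merges alternate along a zigzag, and the flow values alternate between some $r$ and $Q-r$. A saturated arc between inner nodes goes from an ordinary merge to an ordinary split.

We claim that contracting the zigzags leaves no directed cycle or loop of saturated arcs. Such a cycle would enter each of its zigzags at a split and leave it at a merge. Join these two nodes along the zigzag. The joining path alternates between forward arcs of some value $r$ and backward arcs of value $Q-r$, and it begins with a forward arc. Let $\delta$ be the least of these values $r$ over the cycle. Subtract $\delta$ on the saturated arcs of the cycle and on the forward arcs, and add $\delta$ on the backward arcs. This gives a flow that vanishes on an arc, which proves the claim.

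Number the zigzags topologically and consider the first $h$. They contain at most $h$ more merges than splits. The stem of each of their splits comes from one of their merges, except for at most $k$ stems in $F_i$. Hence at most $h+k\le5k$ of their merges have a stem leaving these $h$ zigzags. All merges of zigzag $h$ are among them.

Each zigzag thus has at most $10k+1$ nodes, and $j-i\le4k(10k+1)+2k<47k^2$, a contradiction. □

The permutation in Proposition 4 need not belong to $\Sigma(I)$. We obtain this property in a longer window. We use the following theorem of Alon et al. (1994): *every permutation of the nodes of a connected graph on $s$ nodes is a product of at most $3s$ permutations, each of which exchanges the two ends of every edge of some matching.*

**Proposition 5** *Let $m=3k(\lfloor\log_2k!\rfloor+1)$. Every window $J$ of length at least $47k^2m$ has a deficient routing realizing an element of $\Sigma(J)$.*

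*Proof* Divide $J$ into consecutive windows $I_1,\dots,I_m$ of length at least $47k^2$. Let $\sigma_t$ be realized by a deficient $I_t$-routing.

Join two demands by an edge if they share an arc of $N_{I_t}$ in the fixed routing. Every arc carries a demand, and all demands passing through an inner node share its stem. The demands in a connected component of $N_{I_t}$ therefore lie in one component of this graph. It follows that $\sigma_t$ preserves the components of the graph.

Applying the theorem to all components simultaneously, we write $\sigma_t$ as a product of at most $3k$ permutations $\mu$ given by matchings. Each $\mu$ belongs to $\Sigma(I_t)$, because its transpositions commute and each lies in a factor of $\Sigma(I_t)$.

Let $X_0=\{\mathrm{id}\}$ and $X_t=\Sigma(I_t)X_{t-1}$. These sets increase with $t$, and $X_m=\Sigma(J)$. Every element of $\sigma_tX_{t-1}$ is realized by a deficient $J$-routing, in which the windows after $I_t$ realize the identity. We are done if $\sigma_tX_{t-1}$ meets $X_{t-1}$ for some $t$, so suppose that it never does.

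For all permutations $\mu,\mu'$ and every set $X$ of permutations,
$$|\mu\mu'X\setminus X|\le|\mu X\setminus X|+|\mu'X\setminus X|.$$
Since $|\sigma_tX_{t-1}\setminus X_{t-1}|=|X_{t-1}|$, some factor $\mu$ of $\sigma_t$ satisfies $|\mu X_{t-1}\setminus X_{t-1}|\ge|X_{t-1}|/(3k)$. Thus $|X_t|\ge(1+\frac1{3k})|X_{t-1}|$ for every $t$. This gives $|X_m|\ge2^{m/(3k)}>k!$, which is impossible. □

It remains to send every demand to its own sink. The number of changes needed for this does not depend on the size of the network.

**Proposition 6** *Let $G_1,\dots,G_s$ be subgroups of $\mathrm{Sym}(P)$ generated by transpositions, and let $\gamma_i\in G_i$. One can change at most $\binom k2$ of the $\gamma_i$, each inside its group, so that $\gamma_s\cdots\gamma_1$ becomes the identity.*

*Proof* Next to each $\gamma_i$, insert transpositions of $G_i$ so that the whole product is the identity. This is possible, since each $\gamma_i$ can be cancelled. Use as few transpositions as possible.

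Label an inserted transposition $\tau$ by the transposition $C^{-1}\tau C$, where $C$ is the product of all factors to its right. Suppose that $\tau'$ and $\tau$ have the same label in the product $A\tau'B\tau C$. Then $B^{-1}\tau'B=\tau$, so $\tau'B\tau=B$, and both could be deleted. The labels are therefore distinct, and there are at most $\binom k2$ of them. □

**Theorem 1** *For every integer capacity $Q$, an irreducible transfer network for $k$ unit demands has $O(k^6\log k)$ inner nodes, with an absolute implied constant.*

*Proof* Let $h=\binom k2+1$ and suppose that $n\ge47k^2mh$. Divide $(0,n]$ into consecutive windows $J_1,\dots,J_h$ of length at least $47k^2m$. By Proposition 5, some $\pi_t\in\Sigma(J_t)$ is realized by a deficient $J_t$-routing.

Write each $\pi_t$ as a product of elements of the groups defining $\Sigma(J_t)$, and apply Proposition 6 to the list of all these factors. We obtain $\pi'_t\in\Sigma(J_t)$ with $\pi'_h\cdots\pi'_1=\mathrm{id}$, and with $\pi'_t=\pi_t$ for at least one $t$.

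Use the deficient routing in that window, and any routing realizing $\pi'_t$ in each other window. Their concatenation is deficient and realizes the identity, which contradicts irreducibility. □

Theorem 1 and Proposition 3 give a schedule with $O(k^7\log k)$ legs. Proposition 1 then yields the following result.

**Theorem 2** *If the $k$ demands have equal volumes, then within every schedule there is an elementary schedule with $O(k^8\log k)$ reloads. In both versions of the problem, every feasible instance with equal volumes thus has an optimal solution with $O(k^8\log k)$ reloads, whatever the digraph, the costs and the capacity.* □

### 4.3 A quadratic lower bound

The linear bound of the unitary case fails as soon as two demands fit together.

**Theorem 3** *For every $m\ge3$, there is a feasible instance with $O(m)$ unit demands, $Q=2$ and asymmetric costs in which every optimal solution, in either version, has at least $m(m-2)$ reloads.*

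*Proof* Take nodes $u(x,t)$ and $v(x,t)$ for $1\le x,t\le m$. Whenever both ends exist, take the arcs
$$u(x,t)\to v(x+s,t)\quad(s=\pm1),\qquad v(x,t)\to u(x,t+d)\quad(d=1,2),$$
called horizontal arcs of step $s$ and vertical arcs of step $d$.

For each of the four pairs $(s,d)$, the arcs with these steps form node-disjoint paths. Create one demand for each maximal non-trivial such path, from its first to its last node. A first node has $x\in\{1,m\}$ or $t\le2$, so there are $O(m)$ demands. Add the depot and the arcs $v(x,m)\to v_0$, with two new demands along each of them.

The resulting digraph $G$ is acyclic, every node reaches $v_0$, and every arc lies on exactly two of the designated demand paths.

Each designated path is the unique path with fewest arcs between its ends. This is clear for the arcs entering $v_0$. In the other cases, any path with the same ends needs at least as many horizontal arcs, and horizontal and vertical arcs alternate. If the numbers of arcs agree, the changes in $x$ and $t$ force all steps to be $s$ and $d$.

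Let $\phi(u(x,t))=2t$, $\phi(v(x,t))=2t+1$ and $\phi(v_0)=2m+2$. Give each arc $(y,z)$ of $G$ the cost $1+M(\phi(z)-\phi(y))$, where $M$ is the number of arcs of $G$. Obtain $D$ by adding all reverse arcs at cost zero. A walk using a reverse arc pays at least $M$ to make up the loss in $\phi$. Each designated path is therefore the unique cheapest walk between its ends.

Since $Q=2$, every schedule costs at least the total cost $c(G)$ of the arcs of $G$. Equality forces every demand onto its designated path, and every traversal of an arc of $G$ to carry two demands.

The cost $c(G)$ is attained by a depth-first search from $v_0$. To explore $z$, take each arc $(y,z)$ of $G$ in turn. Travel empty to $y$, explore $y$ if it is new, and return along $(y,z)$ with the two demands of that arc. As $G$ is acyclic, all arcs of $G$ entering $y$ are traversed before $(y,z)$. This schedule is elementary and repeats no arc.

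In an optimal solution, two demands thus arrive together at each node $v(x,t)$ with $t\le m-2$, and leave it by different arcs. At least one of them is reloaded there. □

## 5 The SPPDP with arbitrary volumes

### 5.1 A bound independent of the network

Demands of different volumes cannot exchange roles. We instead look for two cuts that the vehicle crosses in the same way, and remove the reloads between them.

**Theorem 4** *For arbitrary volumes, within every schedule there is an elementary schedule with $2^{O(k^3)}$ reloads. In both versions of the problem, every feasible instance thus has an optimal solution with $2^{O(k^3)}$ reloads.*

*Proof* Within the given schedule, choose one with the least number $r$ of reloads. By Proposition 1, it suffices to show that $r=2^{O(k^3)}$.

List its loadings and unloadings in chronological order, one demand at a time, with unloadings first at each stop. Build a digraph $H$ with $2k+1$ *terminal* nodes: one for the depot, and one for the first loading and for the last unloading of each demand. Add one node for each reload, shared by its two events. Join consecutive events by arcs, beginning and ending at the depot.

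These arcs form an Eulerian closed walk $C$ of $H$. Each has a load and represents a possibly empty part of the vehicle walk. A schedule on $H$ that repeats no arc gives a schedule on $D$, within the chosen one, with no more reloads. It must therefore have at least $r$ reloads.

Let $f(S)$ be the number of arcs of $H$ leaving $S$, which is also the number entering $S$. For an ordering of the nodes, let $S_i$ be the set of the first $i$ nodes, $1\le i\le r+2k$. If the nodes are ordered by first visit, then $f(S_i)\le k+1$. Indeed, once $C$ has left $S_i$, it can return only to the depot or to collect a demand that was waiting at that moment.

Among the orderings with $f(S_i)\le k+1$ for all $i$, choose one minimizing $\sum_if(S_i)$.

**Claim 1** If $f(S_l)\ge w$ for $i\le l\le j$, then $f(Z)\ge w$ whenever $S_i\subseteq Z\subseteq S_j$.

*Proof* Let $Z$ minimize $f$ between $S_i$ and $S_j$, and suppose that $f(Z)<w$. Submodularity gives $f(S_l\cap Z)\le f(S_l)$ and $f(S_l\cup Z)\le f(S_l)$ for $i\le l\le j$.

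Reorder $S_j\setminus S_i$ by putting the nodes of $Z$ first, keeping the order inside both parts. The prefix ending at the former $l$th node becomes $S_l\cap Z$ or $S_l\cup Z$. For the last node of $Z\setminus S_i$, it becomes $Z$. The sum strictly decreases, a contradiction. □

Cut the sequence $(S_i)$ wherever a terminal node is added. This gives at most $2k+2$ *runs*. Put $K=(2k+2)!\,2^{k(2k+2)}$.

**Claim 2** In any interval of a run, the minimum value $w$ of $f$ is attained at most $K$ times.

*Proof* Suppose that it is attained at $R_0\subsetneq\dots\subsetneq R_K$. Contract $R_0$ to one node and the complement of $R_K$ to another. By Claim 1 and Menger's theorem, there are $w$ arc-disjoint paths from the first node to the second. Since the digraph is Eulerian, the remaining arcs contain $w$ arc-disjoint paths in the opposite direction.

The boundary of each $R_i$ has exactly $2w$ arcs, so it contains one arc of each of these paths. Index the boundary arcs by the paths, and record their loads and the order in which $C$ traverses them. There are at most $(2w)!\,2^{2wk}\le K$ records. Two of the sets, say $S\subsetneq S'$, thus have the same record.

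No terminal node lies in $S'\setminus S$. Passing to complements if necessary, assume that the depot is in $S$. Let $e_1,\dots,e_{2w}$ and $e'_1,\dots,e'_{2w}$ be the boundary arcs of $S$ and $S'$, in the order of $C$. The arcs $e_h$ and $e'_h$ have the same load and lie on the same path. Let $T_h$ be the part of that path between them, both included, and give all its arcs that load. The interior nodes of $T_h$ lie in $S'\setminus S$.

Let $A_0,\dots,A_w$ be the successive parts of $C$ inside $S$, and $B_1,\dots,B_w$ those outside $S'$, with their old loads. Then
$$A_0\,T_1\,B_1\,T_2\,A_1\cdots T_{2w-1}\,B_w\,T_{2w}\,A_w$$
is a closed walk that repeats no arc.

Every demand starts and ends in $S$ or outside $S'$, and it crosses the two boundaries at the same indices $h$. The old parts of its walk inside $S$ and outside $S'$ therefore alternate in the new closed walk, joined by the corresponding paths $T_h$. So we have a schedule.

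The loadings and unloadings outside $S'\setminus S$ are unchanged, and none remains in $S'\setminus S$. This schedule has fewer than $r$ reloads, a contradiction. □

By Claim 2 and downward induction from $w=k+2$, an interval of a run on which $f\ge w$ has fewer than $(K+1)^{k+2-w}$ members. Taking $w=1$ gives $r\le(2k+2)(K+1)^{k+1}=2^{O(k^3)}$. □

### 5.2 An exponential lower bound

We force the vehicle to advance two nearly full loads side by side, with room to pass only one demand at a time between them. The volumes come from the following puzzle.

Fix $m\ge1$ and let $U_i=100^{m+1-i}$ for $1\le i\le m+1$. Each *item* $p$ has a sign $\varepsilon_p$ and a weight $w_p$. Level $L_0$ consists of one positive item of weight $7U_1$. For $1\le i\le m$, level $L_i$ consists of

- three positive items of weight $4U_i$,
- one negative item of weight $2U_i$,
- one negative item of weight $10U_i-7U_{i+1}$, called the *key*.

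For a set $X$ of items, put $n(X)=\sum_{p\in X}\varepsilon_p$ and $T(X)=\sum_{p\in X}\varepsilon_pw_p$. Call $X$ *admissible* if either $n(X)=0$ and $T(X)\le0$, or $n(X)=1$ and $T(X)\ge0$. A *move* passes from one admissible set to another by adding or removing one item. The next proposition is proved in the appendix.

**Proposition 7** *A shortest sequence of moves from $\emptyset$ to $L_m$ has length $6\cdot2^m-5$.*

**Theorem 5** *For every $m\ge1$, there is a feasible instance with $5m+3$ demands, total volume less than $2Q$ and asymmetric costs in $\{0,1\}$, in which every optimal solution, in either version, has at least $6(2^m-1)$ reloads.*

*Proof* Let $N=6\cdot2^m-5$. The digraph has two *lanes* $y_0,\dots,y_N$ and $z_0,\dots,z_N$, and the depot is $y_0$. For $1\le t\le N$, *gap* $t$ has two forward arcs $(y_{t-1},y_t)$ and $(z_{t-1},z_t)$, of cost one. The backward arcs cost zero. They are $(y_t,z_{t-1})$ for odd $t$, $(z_t,y_{t-1})$ for even $t$, and $(z_N,y_0)$.

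Let $M=1+2\sum_pw_p$ and $Q=2(5m+3)M$. Each item $p$ is a demand of volume $M-w_p>M/2$. Positive items start at $y_0$ and negative items at $z_0$. Every item ends at index $N$, in the other lane if it belongs to $L_m$ and in its own lane otherwise.

Let $q_+$ and $q_-$ be the total volumes of the positive and the negative items. Add two *heavy* demands: one of volume $Q-q_+$ from $y_0$ to $y_N$, and one of volume $Q-M-q_-$ from $z_0$ to $z_N$. Both volumes exceed $Q/2$, and the total volume is $2Q-M$.

Describe an assignment of items to lanes by the set $X$ of items outside their initial lane. Including the heavy demands, the lanes then hold the volumes
$$Q-\big(Mn(X)-T(X)\big)\qquad\text{and}\qquad Q-M+\big(Mn(X)-T(X)\big).$$
Since $|T(X)|<M$, both are at most $Q$ exactly when $X$ is admissible.

Take $N$ moves from $\emptyset$ to $L_m$. Along them $n(X)$ alternates between $0$ and $1$. Odd moves thus send an item from the first lane to the second, and even moves do the opposite. For odd $t$, the vehicle follows $y_{t-1},y_t,z_{t-1},z_t$. It carries the contents of the first lane, then the item of move $t$, then the new contents of the second lane. For even $t$, the lanes exchange roles.

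After the final arc $(z_N,y_0)$, we have a schedule of cost $2N$ that repeats no arc. By Proposition 1, it can be made elementary at no greater cost.

The heavy demands cannot travel together, so every schedule crosses each gap forward at least twice. The optimal cost is therefore $2N$. In an optimal solution, each heavy demand crosses each gap forward only once. It uses no backward arc and stays in its lane. Consequently every forward arc is traversed exactly once, with the heavy demand of its lane.

For $0\le t<N$, let $X_t$ assign each item to the lane on which it first crosses gap $t+1$. Let $X_N=L_m$. All these sets are admissible, and $X_0=\emptyset$.

Let $1\le t\le N$. An item uses the forward arc of gap $t$ in the lane given by $X_{t-1}$. It also uses the one in the lane given by $X_t$. For $t<N$, this is because it cannot enter index $t$ by a backward arc before crossing gap $t+1$. For $t=N$, it is because only a forward arc enters its destination.

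The two forward arcs have spare capacity $M$ in total, so at most one item uses both. Thus $X_{t-1}$ and $X_t$ differ in at most one item. By Proposition 7, they differ in exactly one for every $t$.

For $1\le t<N$, this item first reaches index $t$ together with a heavy demand, and the two leave that node by different arcs. One of them is reloaded there. This gives at least $N-1=6(2^m-1)$ reloads. □

## 6 Concluding remarks

We have shown that the number of reloads needed for an optimal solution is bounded in terms of the number of demands. The worst case is polynomial for equal volumes and exponential for arbitrary volumes. A limit on reloads that depends only on $k$ can therefore be imposed without changing the optimal value, although it cannot be polynomial in general.

Independence of the network also matters when reloads may occur anywhere in the plane, or in any metric space whose closed balls are compact. In such a space, a shortest route with finitely many stops exists. Indeed, every route with finitely many stops is a schedule on a finite complete digraph. By Theorem 4 and the triangle inequality, we may bound its number of stops in terms of $k$. This leaves finitely many sequences of loads, and for each of them compactness gives optimal positions of the stops.

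Our bounds do not match. For equal volumes, we do not know whether $O(k^2)$ reloads suffice. For arbitrary volumes, the logarithm of the worst case lies between $\Omega(k)$ and $O(k^3)$. It also remains open whether exponentially many reloads can be needed with a bounded number of distinct volumes, or in the unrestricted version with symmetric distances.

## Appendix

**Proof of Proposition 7** Put $\Lambda_i=L_0\cup\dots\cup L_i$ and $N_i=6\cdot2^i-5$, so that $N_0=1$ and $N_i=2N_{i-1}+5$. For every $i$, we have $n(L_i)=1$ and $T(L_i)=7U_{i+1}$. Moves are reversible.

**Claim A** Suppose that $X\cap\Lambda_i=\emptyset$, $n(X)=0$ and $-7U_{i+1}\le T(X)\le0$. Then $N_i$ moves lead from $X$ to $X\cup L_i$.

*Proof* The case $i=0$ is a single move. For $i\ge1$, write $U=U_i$ and $T'=T(X)+7U_{i+1}$, so that $0\le T'<U$. Perform the following operations, in which all single items belong to $L_i$.

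| Operation | New $n$ | New $T$ |
|---|---|---|
| add $L_{i-1}$ | 1 | $T(X)+7U$ |
| add the key | 0 | $T'-3U$ |
| add a positive item | 1 | $T'+U$ |
| add the item of weight $2U$ | 0 | $T'-U$ |
| add a positive item | 1 | $T'+3U$ |
| remove $L_{i-1}$ | 0 | $T'-4U$ |
| add the last positive item | 1 | $T'$ |

All these sets are admissible. The first operation takes $N_{i-1}$ moves by induction. So does the sixth, by induction applied to its reverse, since $-7U\le T'-4U\le0$. □

For the lower bound, observe that a move joins a set with $T\le0$ to a set with $T\ge0$. Therefore
$$|T|\le w_p\quad\text{just before and just after a move of item }p.\tag{1}$$

Let $i\ge1$, and suppose that $X\cap\Lambda_{i-1}$ is $\emptyset$ or $L_{i-1}$. Put $g=0$ or $g=1$ accordingly. Let $a\le3$, $b\le1$ and $c\le1$ count the items of $X\cap L_i$ of the three kinds, in the order of their definition. The levels above $i$ have total weight less than $25U_{i+1}$, so
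$$|T(X)-(7g+4a-2b-10c)U_i|\le32U_{i+1}.\tag{2}$$

**Claim B** If $|T(X)|\le10U_{i+1}$, then $X\cap\Lambda_i$ is $\emptyset$ or $L_i$.

*Proof* This is trivial for $i=0$. For $i\ge1$, the induction hypothesis allows us to use (2). Since $42U_{i+1}<U_i$, we obtain $7g+4a-2b-10c=0$. Parity gives $g=0$. The equation $2a=b+5c$ then leaves only $(a,b,c)=(0,0,0)$ and $(3,1,1)$. □

**Claim C** Every sequence of moves between a set with $X\cap\Lambda_i=\emptyset$ and a set with $X\cap\Lambda_i=L_i$ contains at least $N_i$ moves of items of $\Lambda_i$.

*Proof* The case $i=0$ is clear. For $i\ge1$, both ends of the sequence are disjoint from $\Lambda_{i-1}$, and the five items of $L_i$ must move. By induction, it suffices to show that some set of the sequence satisfies $X\cap\Lambda_{i-1}=L_{i-1}$.

Suppose that none does. By (1) and Claim B, we have $X\cap\Lambda_{i-1}=\emptyset$ on both sides of every move of an item of $L_i$. Consider only these moves, and call a value of $X\cap L_i$ *small* if $|4a-2b-10c|\le4$.

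By (1) and (2), a move of an item other than the key joins two small values. A move of the key changes $4a-2b-10c$ by ten, so it takes a small value to one that is not small. From there, the next move in $L_i$ must again be a move of the key, which undoes the previous one.

The status of the key is thus the same at all small values in the sequence. But $\emptyset$ and $L_i$ are both small, and only the latter contains the key. This is a contradiction. □

Claim A with $X=\emptyset$ and Claim C, both for $i=m$, prove the proposition. □
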